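# The Sharp Convergence Bound for Federated Split Learning with Model Pruning and Gradient Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated split learning (FedSL) divides a model between edge devices and a server. In the lightweight FedSL scheme of Zhang, Ni and Wang, each device also prunes its part of the model and quantizes its gradients. Their bound on the average squared gradient norm diverges as the learning rate tends to zero. In this paper, we prove a bound for the same algorithm that needs weaker assumptions and does not diverge. We also prove a lower bound that matches it up to an absolute constant for small learning rates and long horizons. With unbiased gradients, the worst-case error floor is $\Theta(G^2+\sqrt{\beta WG^3})$, where $\beta$ is the smoothness constant and $G$ and $W$ bound the client-side gradients and weights. This order is the same for every positive pruning rate, aggregation interval and quantization precision. Its second term arises in the server-side layers, although they are never pruned.

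## I. Introduction

Federated learning trains a shared model without collecting the data of the edge devices, but every device must hold the whole model. Federated split learning (FedSL) [2] leaves only the first layers on the devices. The authors in [1] reduced the device load further through importance-based pruning, gradient quantization and activation dropout.

Without pruning, FedSL converges to stationary points of smooth losses [3], [4]. For pruned training, the authors in [5] kept a dense copy of the model and obtained an error floor proportional to the pruning error. The authors in [6] obtained a floor of the same type for client-specific masks, averaging each weight over the clients that retain it. The authors in [7] analyzed personalized pruning with model reconstruction. The authors in [8] bounded the gradient on the retained weights, leaving the displacement caused by pruning as a term in the bound. Dropped or sparsified activations were studied in [9], [10], and quantized FedSL in [11].

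However, these results do not cover the scheme in [1], where pruning overwrites the weights and the resulting zeros enter a plain average. To our knowledge, the best bound for that scheme remains [1, Theorem 1]. For learning rate $\eta$, it contains the term
$$\frac1\eta\sum_{l=1}^L\big(G_l^2+4(4\beta^2+1)W_l^2\big),$$
where $G_l$ and $W_l$ bound the gradient and the weights of layer $l$. For $\eta\le1$, this already exceeds the assumed gradient bound $\sum_lG_l^2$. Our contributions are as follows.

- We show that client drift vanishes on average as $\eta\to0$ and the horizon grows, even when each client chooses an arbitrary mask in every round. No assumption on the pruning error is needed.
- We derive a convergence bound without the divergent terms. It allows heterogeneous losses and biased gradients, and it needs no bound on the server-side gradients or weights.
- We prove a matching lower bound using the importance rule and sparsity schedule of [1]. It shows that the floor is real, and that no bound proportional to the pruning rate holds for this scheme.

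## II. System Model

There are $K$ clients and one server. We write the model as $\mathbf w=(\mathbf u,\mathbf v)$, where $\mathbf u\in\mathbb R^d$ contains the client-side layers $1,\dots,L_c$ and $\mathbf v$ contains the layers $L_c+1,\dots,L$. The objective is
$$F(\mathbf w)=\frac1K\sum_{k=1}^KF_k(\mathbf u,\mathbf v).$$

### A. Lightweight FedSL

In round $t\in\{1,\dots,T\}$, client $k$ holds $\mathbf u_{k,t}$ and the server holds $\mathbf v_t$. All clients start from the same deterministic model. A round of the scheme in [1] has five steps.

*1) Gradient Computation:* A forward and backward pass at $(\mathbf u_{k,t},\mathbf v_t)$, possibly with activation dropout, gives client-side and server-side stochastic gradients $\mathbf g^c_{k,t}$ and $\mathbf g^s_{k,t}$.

*2) Server-Side Model Updating:* The server sets $\mathbf v_{t+1}=\mathbf v_t-\frac\eta K\sum_k\mathbf g^s_{k,t}$.

*3) Client-Side Model Pruning:* The target sparsity is $\rho_t=\rho_f\big(1-(1-t/T)^3\big)$ [12], and the importance scores are the entries of $|\mathbf u_{k,t}\odot\mathbf g^c_{k,t}|$ [13]. If $\mathbf u_{k,t}$ has fewer than $\rho_td$ zeros, the binary mask $\mathbf m_{k,t}$ removes the $d_t=\lceil\rho_td\rceil$ entries of lowest score. The mask used otherwise will not matter: our upper bound allows any masks, and in our lower bound this test succeeds in every round.

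*4) Client-Side Model Updating:* With a stochastic quantizer $Q$, each client computes
$$\mathbf u^+_{k,t}=\mathbf m_{k,t}\odot\mathbf u_{k,t}-\eta\,Q(\mathbf m_{k,t}\odot\mathbf g^c_{k,t}).\tag{1}$$

*5) Client-Side Model Aggregation:* If $I$ divides $t$, then $\mathbf u_{k,t+1}=\frac1K\sum_{k'}\mathbf u^+_{k',t}$. Otherwise $\mathbf u_{k,t+1}=\mathbf u^+_{k,t}$.

As in [1], convergence is measured at $\mathbf w_t=(\bar{\mathbf u}_t,\mathbf v_t)$, where $\bar{\mathbf u}_t=\frac1K\sum_k\mathbf u_{k,t}$.

## III. Convergence Analysis

In this section, the masks may depend arbitrarily on the past and on the current stochastic gradients.

**Assumption 1.** *Each $F_k$ is $\beta$-smooth, and $F(\mathbf w_1)-\inf F\le\vartheta$.*

**Assumption 2** (Server-side gradients). *Given the history before round $t$, the vectors $\mathbf g^s_{k,t}$ are independent across $k$, with variance at most $\sigma^2$ and mean $\nabla_{\mathbf v}F_k(\mathbf u_{k,t},\mathbf v_t)+\mathbf b_{k,t}$. The bias satisfies $\mathbb E\|\mathbf b_{k,t}\|^2\le B^2$.*

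**Assumption 3** (Client-side bounds). *We have $\|\nabla_{\mathbf u}F_k\|\le G$ everywhere. For all $k$ and $t\le T$, $\mathbb E\|\mathbf g^c_{k,t}\|^2\le G^2$ and $\mathbb E\|\mathbf u_{k,t}\|^2\le W^2$.*

**Assumption 4** (Quantization). *Given the history and the current gradients and masks, the quantizer is unbiased and has variance at most $J^2$.*

The proof in [1] applies its assumptions layer by layer and treats the clients' noise as independent. Read in this way, those assumptions imply ours with $F_k=F$, $B=0$ and
$$G^2=\sum_{l\le L_c}G_l^2,\quad W^2=\sum_{l\le L_c}W_l^2,\quad J^2=\sum_{l\le L_c}J_l^2,\quad\sigma^2=\sum_{l>L_c}\sigma_l^2.$$
Here the bound on $\nabla_{\mathbf u}F$ follows from Jensen's inequality. We do not need the pruning-error condition of [1, Assumption 5],
$$\mathbb E\|\mathbf u_{k,t}-\mathbf m_{k,t}\odot\mathbf u_{k,t}\|^2\le\rho_t\,\mathbb E\|\mathbf u_{k,t}\|^2.\tag{2}$$

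We allow $B>0$ because unbiased activations need not give unbiased gradients. Suppose that feature $\mathbf a_i$ is dropped with probability $p_i$ and otherwise rescaled by $1/(1-p_i)$. If the server-side gradient is $\Lambda$-Lipschitz in the activations, then, as in [9], one can take $B^2=\Lambda^2\max_{k,t}\mathbb E\sum_i\frac{p_i}{1-p_i}\|\mathbf a_i\|^2$.

The first lemma is a form of Landau's interpolation inequality [14].

**Lemma 1.** *Under Assumptions 1 and 3, for $f=F_k$ or $f=F$,*
$$\|\nabla_{\mathbf v}f(\mathbf u,\mathbf v)-\nabla_{\mathbf v}f(\mathbf u',\mathbf v)\|^2\le4\beta G\|\mathbf u-\mathbf u'\|.$$

The second lemma is the main step. Pruning and averaging are orthogonal projections, and it is classical that the displacement under a product of projections is controlled by the loss of squared norm [15]. The usual estimate loses a factor equal to the number of projections. We avoid this factor by tracking the distance to a box.

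**Lemma 2.** *Let $\tau$ be a positive multiple of $I$, and let $t_b=1+b\tau$ for $0\le b<M=\lceil T/\tau\rceil$. Define*
$$S_b^2=\max_{t_b\le t\le\min\{t_b+\tau,T\}}\frac1K\sum_k\mathbb E\|\mathbf u_{k,t}-\bar{\mathbf u}_{t_b}\|^2,\qquad\gamma=2\eta WG+\eta^2(G^2+J^2).$$
*Under Assumptions 3 and 4, $\sum_bS_b^2\le6T\gamma+3W^2$.*

*Proof of Lemmas 1 and 2:* See Appendix A. ∎

With $\tau=I$, Lemma 2 bounds the time average of the drift $\frac1K\sum_k\mathbb E\|\mathbf u_{k,t}-\bar{\mathbf u}_t\|^2$ by $I(6\gamma+3W^2/T)$. The corresponding estimate in [1, Lemma 2] contains the constant $4\sum_lW_l^2$.

**Theorem 1.** *Under Assumptions 1–4, let $0<\eta\le\frac1{2\beta}$ and $T\ge1$, and set*
$$R_J=\min\left\{W,\ \sqrt{\Big(\frac1\beta+\eta I\Big)\Big(WG+\eta J^2+\frac{W^2}{\eta T}\Big)}\right\}.$$
*Then, for any masks,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\mathbf w_t)\|^2\le\frac{2\vartheta}{\eta T}+\frac{\beta\eta\sigma^2}K+2B^2+\underbrace{G^2}_{\text{client layers}}+\underbrace{77\beta GR_J}_{\text{effect on server layers}}.\tag{3}$$
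*The same bound without the term $G^2$ holds for $\nabla_{\mathbf v}F$ in place of $\nabla F$.*

*Proof:* See Appendix B. ∎

**Remark 1.** Let $B=0$. As $\eta\to0$ and $\eta T\to\infty$, the bound in [1] tends to infinity, while the limit of (3) is at most $G^2+77\sqrt{\beta WG^3}$. Moreover, (3) never exceeds twice the bound in [1]. Indeed, that bound contains the first two terms of (3), and its remaining terms sum to at least
$$(32\eta+1/\eta)G^2+16\beta^2W^2/\eta\ \ge\ \max\{11G^2,\ 45\beta GW\}.$$

**Remark 2.** If the clients use their own learning rate $\eta_c\le\eta$, then $\eta_c$ replaces $\eta$ in $\gamma$, and (8) in Appendix B still holds. The server-side floor becomes $O\big(B^2+\sqrt{(\eta_c/\eta)\beta WG^3}\big)$ for any masks.

## IV. Worst-Case Results

The term $G^2$ in (3) is simply the assumed bound on the client-side gradient. We now show that neither it nor the other terms can be improved. Let $R_0$ denote $R_J$ with $J=0$.

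**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $I\ge1$, $\rho_f\in(0,1)$, $\beta,G,W>0$, $\sigma,B\ge0$ and $\vartheta\ge G^2/\beta$. Suppose that*
$$0<\eta\le\min\Big\{\frac1{2\beta},\frac{\rho_fW}G\Big\},\qquad T\ge40\Big(I+\frac1{\beta\eta}+\frac1{\rho_f}\Big).\tag{4}$$
*Then there is an instance with identical client losses and $Q$ equal to the identity that satisfies Assumptions 1–4 and (2), and on which the scheme of Section II, under any tie-breaking rule, has*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\mathbf w_t)\|^2\ge c\Big(\frac\vartheta{\eta T}+\frac{\beta\eta\sigma^2}K+B^2+G^2+\beta GR_0\Big).\tag{5}$$

*Proof:* See Appendix C. ∎

For $B=0$, all stochastic gradients in this instance are unbiased and bounded, and all iterates are bounded. It therefore also satisfies the assumptions of [1]. Its dimension depends on the parameters, including $\eta$ and $T$, and its noise distribution depends on the client and the round.

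**Corollary 1.** *Under the conditions of Theorem 2, if $\eta J^2\le WG$, then (3) is the worst-case value up to an absolute constant. In particular, as $\eta\to0$ and $\eta T\to\infty$, the worst-case error floor is*
$$\Theta\big(B^2+G^2+\sqrt{\beta WG^3}\big).$$

*Proof:* The identity satisfies Assumption 4 for every $J$, and $R_J\le\sqrt2R_0$. In the limit, $\beta GR_0\to\min\{\beta GW,\sqrt{\beta WG^3}\}$. The first entry is the smaller one only if $\beta W\le G$, and then both are at most $G^2$. ∎

**Remark 3.** In the range of Corollary 1, the design parameters act as follows.

- *Split layer:* Apart from $\beta$ and the bias, the floor depends only on the client-side constants $G$ and $W$.
- *Aggregation interval:* It has no effect on the order until $I\approx1/(\beta\eta)$. The last term of (3) then grows as $\sqrt I$ until it saturates at order $\beta GW$. The bound in [1] grows as $I^2$.
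- *Quantization:* It does not contribute to the floor.
- *Pruning rate:* The floor has the same order for every $\rho_f>0$, whereas unpruned FedSL with unbiased gradients has no floor [3].

We do not claim that the dependence on $J$ is sharp when $\eta J^2>WG$.

## V. Conclusion

We determined the worst-case stationarity error of lightweight FedSL up to an absolute constant, for small learning rates and long horizons. The divergent terms of the earlier bound disappear, and with unbiased gradients a floor of order $G^2+\sqrt{\beta WG^3}$ remains. In our construction, its second term comes from weights that some clients prune, that regrow after averaging, and that are then pruned again. Removing this floor requires a different algorithm or stronger assumptions.

## Appendix

### A. Proof of Lemmas 1 and 2

*Lemma 1.* The function $h(\mathbf v)=f(\mathbf u,\mathbf v)-f(\mathbf u',\mathbf v)$ is $2\beta$-smooth, and $|h|\le A:=G\|\mathbf u-\mathbf u'\|$. For a unit vector $\mathbf e$ and $s>0$,
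$$2A\ge h(\mathbf v+s\mathbf e)-h(\mathbf v-s\mathbf e)\ge2s\langle\nabla h(\mathbf v),\mathbf e\rangle-2\beta s^2.$$
Hence $\|\nabla h(\mathbf v)\|\le\inf_{s>0}(A/s+\beta s)=2\sqrt{\beta A}$.

*Lemma 2.* Let $C$ be a product of closed intervals containing $0$, determined by the history before round $t$. Put $\psi(\mathbf x)=\operatorname{dist}(\mathbf x,C)^2$. This function is convex and $2$-smooth, and $\|\nabla\psi(\mathbf x)\|\le2\|\mathbf x\|$. It is a sum of nonnegative coordinate functions that vanish at $0$, so masking cannot increase it.

Write $\tilde{\mathbf u}$ and $\tilde{\mathbf g}$ for the masked weights and gradient in (1). By Assumptions 3 and 4 and the Cauchy–Schwarz inequality,
$$\mathbb E\psi(\mathbf u^+_{k,t})\le\mathbb E\psi(\tilde{\mathbf u})-\eta\,\mathbb E\langle\nabla\psi(\tilde{\mathbf u}),\tilde{\mathbf g}\rangle+\eta^2(G^2+J^2)\le\mathbb E\psi(\mathbf u_{k,t})+\gamma.$$
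By convexity, aggregation cannot increase the client average of $\psi$. Thus
$$\frac1K\sum_k\mathbb E\psi(\mathbf u_{k,t+1})\le\frac1K\sum_k\mathbb E\psi(\mathbf u_{k,t})+\gamma.\tag{6}$$
Taking $C=\{\mathbf 0\}$ shows that $N_t=\frac1K\sum_k\mathbb E\|\mathbf u_{k,t}\|^2$ satisfies $N_{t+1}\le N_t+\gamma$.

In round $t_b$, all clients hold $\mathbf z=\bar{\mathbf u}_{t_b}$. Now let $C$ be the box with opposite corners $\mathbf 0$ and $\mathbf z/2$. We claim that, for all $\mathbf x$,
$$\|\mathbf x-\mathbf z\|^2\le6\big(\psi(\mathbf x)-\psi(\mathbf z)\big)+3\big(\|\mathbf z\|^2-\|\mathbf x\|^2\big).\tag{7}$$
It suffices to check one coordinate, and by symmetry we may take $z\ge0$. The right side minus the left side equals
$$\begin{cases}2(x+z/2)^2,&x\le0,\\ z^2/2+2x(z-2x),&0\le x\le z/2,\\ 2(x-z)^2,&x\ge z/2,\end{cases}$$
which is nonnegative in each case.

Set $t_M=T+1$. For $t_b\le t\le t_{b+1}$, (6) and (7) give
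$$\begin{aligned}\frac1K\sum_k\mathbb E\|\mathbf u_{k,t}-\mathbf z\|^2&\le6(t-t_b)\gamma+3(N_{t_b}-N_t)\\&\le6(t_{b+1}-t_b)\gamma+3(N_{t_b}-N_{t_{b+1}}),\end{aligned}$$
where the second step uses $N_t\ge N_{t_{b+1}}-(t_{b+1}-t)\gamma$. The last expression bounds $S_b^2$. Summing over $b$ and using $N_1\le W^2$ and $N_{T+1}\ge0$ proves the lemma. ∎

### B. Proof of Theorem 1

Let $\tau$ be the smallest multiple of $I$ with $\beta\eta\tau\ge1$, so that $\eta\tau\le1/\beta+\eta I$. Use the blocks of Lemma 2, with $t_M=T+1$, and put $\mathbf z_b=\bar{\mathbf u}_{t_b}$. Within block $b$, we treat the server update as biased stochastic gradient descent [16] on $F(\mathbf z_b,\cdot)$.

Fix $t_b\le t<t_{b+1}$, let $\mathbf s_t=\nabla_{\mathbf v}F(\mathbf w_t)$, and define
$$\mathbf e_1=\nabla_{\mathbf v}F(\mathbf z_b,\mathbf v_t)-\mathbf s_t,\qquad\mathbf e_2=\frac1K\sum_k\big(\nabla_{\mathbf v}F_k(\mathbf u_{k,t},\mathbf v_t)+\mathbf b_{k,t}\big)-\mathbf s_t.$$
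Both $\|\bar{\mathbf u}_t-\mathbf z_b\|^2$ and $\frac1K\sum_k\|\mathbf u_{k,t}-\bar{\mathbf u}_t\|^2$ are at most $\frac1K\sum_k\|\mathbf u_{k,t}-\mathbf z_b\|^2$. Lemma 1 and Jensen's inequality therefore give
$$\mathbb E\|\mathbf e_1\|^2\le4\beta GS_b,\qquad\mathbb E\|\mathbf e_2\|^2\le8\beta GS_b+2B^2.$$

By smoothness, Assumption 2 and $\beta\eta\le1/2$,
$$\mathbb EF(\mathbf z_b,\mathbf v_{t+1})\le\mathbb EF(\mathbf z_b,\mathbf v_t)+\eta\,\mathbb E\Big[-\langle\mathbf s_t+\mathbf e_1,\mathbf s_t+\mathbf e_2\rangle+\tfrac14\|\mathbf s_t+\mathbf e_2\|^2\Big]+\frac{\beta\eta^2\sigma^2}{2K}.$$
The expression in brackets equals
$$-\tfrac12\|\mathbf s_t\|^2+\|\mathbf e_1\|^2+\tfrac12\|\mathbf e_2\|^2-\big\|\tfrac12\mathbf s_t+\mathbf e_1+\tfrac12\mathbf e_2\big\|^2.$$
Consequently,
$$\frac\eta2\mathbb E\|\mathbf s_t\|^2\le\mathbb E\big[F(\mathbf z_b,\mathbf v_t)-F(\mathbf z_b,\mathbf v_{t+1})\big]+\eta(8\beta GS_b+B^2)+\frac{\beta\eta^2\sigma^2}{2K}.$$

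The loss differences telescope within each block. Replacing $\mathbf z_b$ by $\mathbf z_{b+1}$ costs at most $G\,\mathbb E\|\mathbf z_{b+1}-\mathbf z_b\|\le GS_b$. The loss differences thus sum to at most $\vartheta+G\sum_{b\le M-2}S_b$.

Let $S=\min\{2W,\sqrt{\tau(6\gamma+3W^2/T)}\}$. We have $S_b\le2W$ and $M-1\le T/\tau$. Lemma 2 and the Cauchy–Schwarz inequality then give
$$\frac1T\sum_b(t_{b+1}-t_b)S_b\le S,\qquad\sum_{b\le M-2}S_b\le\frac T\tau S.$$
Summing over $t$ and using $2/(\eta\tau)\le2\beta$, we obtain
$$\frac1T\sum_{t=1}^T\mathbb E\|\mathbf s_t\|^2\le\frac{2\vartheta}{\eta T}+\frac{\beta\eta\sigma^2}K+2B^2+18\beta GS.\tag{8}$$

If $\eta G\le W$, then $6\gamma\le\eta(18WG+6\eta J^2)$, so $S\le\sqrt{18}R_J$. If $\eta G>W$, then $R_J=W$ and $S\le2R_J$. Since $18\sqrt{18}<77$, the server-side bound follows. Adding $\|\nabla_{\mathbf u}F\|^2\le G^2$ gives (3). ∎

### C. Proof of Theorem 2

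For a closed convex set $C$ containing $\mathbf 0$, let
$$H_C(\mathbf x)=\tfrac12\|\mathbf x\|^2-\tfrac12\operatorname{dist}(\mathbf x,C)^2.$$
This Huber-type function is nonnegative and equals $\frac12\|\mathbf x\|^2$ on $C$. Its gradient is the projection onto $C$. Our loss is a sum of components in disjoint variables. Steps 1–4 produce the term $\beta GR_0$ under prescribed masks, Step 5 adds the other terms, and Step 6 shows that the importance rule selects those masks.

*1) Main component.* Set
$$\lambda=\frac\beta4,\quad\varepsilon=\eta\lambda,\quad h=\lceil1/\varepsilon\rceil,\quad\tau=I+h,\quad\alpha=\min\Big\{\frac{\eta G}{4W},\frac1{64\tau}\Big\},$$
$$n=\min\{T,\lceil4/\alpha\rceil\},\quad a=\frac W{2\sqrt n},\quad r=a\sqrt\tau,\quad\kappa^2=\min\Big\{\frac G{56\beta r},\frac1{2000}\Big\}.$$
These definitions and (4) give $\varepsilon\le1/8$, $\alpha\le\varepsilon/64$, $n\alpha\le5$, $T\ge n\ge8\tau$ and $n\ge16/\rho_f$. Also,
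$$r^2\ge\max\Big\{\frac{W^2\tau}{4T},\ \frac{\min\{\eta\tau WG,W^2\}}{1280}\Big\}.$$
Since $\eta\tau\ge1/\beta+\eta I$, it follows that $r\ge R_0/36$.

Let $\chi(x)=3z^2-2z^3$, where $z$ is $5x-3$ clipped to $[0,1]$. Then $\chi=0$ for $x\le0.6$ and $\chi=1$ for $x\ge0.8$. Moreover, $0\le\chi'\le8$, and $\chi'$ is $150$-Lipschitz. For $\mathbf u,\mathbf v\in\mathbb R^n$, with $\chi$ applied entrywise, define
$$F^0(\mathbf u,\mathbf v)=\frac\alpha\eta H_{C_1}(\mathbf u-a\mathbf 1)+\lambda H_{C_2}\big(\mathbf v-\kappa a\,\chi(\mathbf u/a)\big),$$
$$C_1=\{\|\mathbf x\|\le W/2\},\qquad C_2=\{\|\mathbf x\|\le7\kappa r,\ \|\mathbf x\|_\infty\le\kappa a\}.$$
By the chain rule and the $\ell_\infty$ bound in $C_2$, the gradient of $F^0$ is Lipschitz with constant $\alpha/\eta+\lambda(1+64\kappa^2+150\kappa^2)\le\beta$. Everywhere,
$$\|\nabla_{\mathbf u}F^0\|\le\frac{\alpha W}{2\eta}+56\lambda\kappa^2r\le\frac{3G}8.$$
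We start at the global minimizer $(a\mathbf 1,\kappa a\mathbf 1)$.

*2) Noise and masks.* In each round $s>T/2$, call the coordinate $j\equiv s\pmod n$ *selected*. Each client $k\ge2$ multiplies the selected entry of its client-side gradient by an independent $\xi$, uniform on $\{0,2\}$. All other entries are exact, so the gradient is unbiased. For now, we prescribe that a client with $\xi=0$ masks this entry from round $s$ until the next aggregation, and that nothing else is masked.

*3) Trajectory.* While the arguments of $H_{C_1}$ and $H_{C_2}$ lie in $C_1$ and $C_2$, the coordinates evolve separately. For coordinate $j$, put $x_k=u_{k,j}/a$ and $y=v_j/(\kappa a)$. Apart from masking, aggregation and the factor $\xi$, the updates are
$$x_k\leftarrow x_k+\alpha(1-x_k)+\varepsilon\kappa^2\chi'(x_k)\big(y-\chi(x_k)\big),\qquad y\leftarrow(1-\varepsilon)y+\frac\varepsilon K\sum_k\chi(x_k).\tag{9}$$
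We analyze (9) and then check that it stays in this region. Clearly $y\in[0,1]$ throughout.

Call a coordinate *ready* if all $x_k$ share a value in $[0.8,1]$ and $y\ge1/2$. Before its first selection, a coordinate stays at $x_k=y=1$. Suppose it is ready when selected in round $s$, and let $s'\in(s,s+I]$ be the first round after the next aggregation. Until that aggregation, clients that pruned it stay at $0$. The others, including client 1, stay in $[0.8,1]$.

From round $s'$ until the next selection, all clients share a value $x$. It stays in $[0.8/K,1]$, because it moves toward $1$ outside $(0.6,0.8)$ and moves by less than $0.1$ inside. Let $x^{(i)}$ and $\zeta_i$ be the values of $x$ and $y-\chi(x)$ in round $s'+i$. By (9),
$$|\zeta_{i+1}|\le(1-\varepsilon)|\zeta_i|+8\big(\alpha+8\varepsilon\kappa^2|\zeta_i|\big)\le(1-\varepsilon/2)|\zeta_i|+8\alpha,$$
and therefore
$$|\zeta_i|\le(1-\varepsilon/2)^i+16\alpha/\varepsilon.\tag{10}$$
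We also have $1-x^{(i+1)}\le(1-\alpha)(1-x^{(i)})+8\varepsilon\kappa^2|\zeta_i|$. Substituting (10) gives
$$1-x^{(i)}\le e^{-\alpha i}+144\kappa^2.\tag{11}$$
By (10) and (11), the coordinate is ready for $i\ge3/\alpha$. If $n=T$, it is never selected again. Otherwise its next selection has $i\ge n-I\ge3/\alpha$. By induction, every coordinate is ready whenever it is selected.

In any round, the previously selected coordinates have distinct positive *ages*, meaning the number of rounds since their latest selection. We bound $|y-\chi(x_k)|$ by $1$ for ages up to $I$, and by (10) for age $I+i$. For each client, this gives
$$\sum_j\big(y_j-\chi(x_{k,j})\big)^2\le I+\frac4\varepsilon+\frac{512n\alpha^2}{\varepsilon^2}\le I+\frac{44}\varepsilon\le49\tau.$$
The same estimate holds with the client average $\bar x_j$ in place of $x_{k,j}$. Hence the arguments lie in $C_1$ and $C_2$, both at the client models and at $\mathbf w_t$, and (9) is the true trajectory.

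In every round, at least $n/5$ coordinates are ready. If $n=T$, this is because $\lfloor T/2\rfloor$ coordinates are never selected. Otherwise at most $I+3/\alpha\le0.8n$ coordinates are not ready. Thus
$$0.128\,na^2\le\|\mathbf u_{k,t}\|^2\le W^2/4.\tag{12}$$

*4) Server-side gradient.* The number $X$ of clients that prune a selected coordinate has distribution $\mathrm{Bin}(K-1,\frac12)$. By symmetry, $\mathbb P(X\ge K/2)\ge1/4$. The probability that $X>7K/8$ is zero for $K\le8$. For $K\ge9$, it is at most $e^{-9K/32}<1/8$ by Hoeffding's inequality. So the event $K/2\le X\le7K/8$ has probability at least $1/8$.

On this event, $\bar x\le1/2$ and $y\ge1/8$ in the rounds $s<t\le s'$. In round $s'+i$ with $i<h$, we have
$$x\le\tfrac12+i\alpha<0.6,\qquad y\ge\tfrac18(1-\varepsilon)^i\ge\tfrac1{32}.$$
Hence $|\partial_{v_j}F^0(\mathbf w_t)|\ge\lambda\kappa a/32$ for all $s<t<s'+h$. These rounds precede the next selection of $j$.

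As $s$ ranges over one aggregation period, the number of such rounds averages $(I-1)/2+h\ge\tau/2$. The complete periods inside $(T/2,T-\tau]$ contain at least $T/2-3\tau\ge T/8$ rounds. Therefore
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla_{\mathbf v}F^0(\mathbf w_t)\|^2\ge\frac18\cdot\frac\tau2\cdot\frac18\Big(\frac{\lambda\kappa a}{32}\Big)^2=2^{-21}\beta^2\kappa^2r^2.\tag{13}$$
If $r\ge36G/\beta$, then $\kappa^2=G/(56\beta r)$, and (13) is at least $2^{-27}\beta Gr\ge2^{-33}\beta GR_0$. Otherwise $\beta GR_0\le1296G^2$, and the term $G^2$ below covers it.

*5) Remaining terms.* We add three scalar components. The second is the standard Huber example for gradient descent [17].

- A client weight $u_0$ starts at $0$ and is always masked. Its loss is $\beta H_{[-\ell,\ell]}(u_0-\ell)$ with $\ell=G/(2\beta)$. Its gradient has magnitude $G/2$ in every round, and its initial gap is $G^2/(8\beta)\le\vartheta/8$.
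- A server weight has loss $\beta H_{[-g/\beta,g/\beta]}$, where $g=\sqrt{\vartheta/(4\eta T)}$, and starts at $\eta Tg+g/\beta$. Its gradient equals $g$ in every round, and its initial gap is at most $2\eta Tg^2=\vartheta/2$.
- A server weight $v'$ has loss $\beta H_{[-\ell',\ell']}$, where $\ell'=(\sigma+B)/\beta$, and starts at $0$. Each client's gradient for it has error $B\pm\sigma$, with an independent fair sign. Then $|v'_t|\le\ell'$, so the recursion is linear. For $t-1\ge1/(\beta\eta)$, it gives $\mathbb E(\beta v'_t)^2\ge\frac14(B^2+\beta\eta\sigma^2/K)$. This covers at least half of the rounds.

Squared gradient norms add over components, so (5) holds under the prescribed masks.

*6) Realizing the masks.* Choose the client-side dimension $d$ so large that $d-n-1\ge d_T$ and $(\rho_t-\rho_{t-1})d\ge2$ for all $t\le T$. Append $d-n-1$ padding weights $\mathbf p$, each initialized at a small $\nu>0$. Give them the loss $\lambda H_{C_3}(\mathbf p)$, where $C_3$ is the ball of radius $\nu\sqrt d$. An update multiplies an unmasked padding weight by $1-\varepsilon$. Every nonzero padding weight therefore has a score in $(0,\lambda\nu^2]$.

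Next, before applying $\xi$, add an independent $\pm2\delta$ with a fair sign to each entry of $\nabla_{\mathbf u}F^0$ of magnitude less than $\delta$. This preserves unbiasedness and makes every such entry at least $\delta$ in magnitude. Since $T$ is finite and the gradients are Lipschitz, the iterates under the prescribed masks converge uniformly to those of Step 3 as $\delta\to0$.

Fix $\delta$ so small that (13) loses at most a factor $2$ and all unpruned entries of the main component are at least $a/(2K)$. Then take $\lambda\nu^2<a\delta/(2K)$. The scores now fall into three strictly ordered groups:

1. zero weights, including $u_0$, and the selected entry if $\xi=0$, all with score zero;
2. nonzero padding weights;
3. all other entries of the main component.

In round 1, there is exactly one zero weight, and $1<\rho_1d$. Unmasked weights remain positive, and averaging nonnegative vectors creates no new zeros. So in round $t\ge2$, a client has at most $d_{t-1}<\rho_td$ zero weights, and the pruning test succeeds.

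The first group has at most $d_{t-1}+1\le d_t$ entries, so all of them are masked. The first two groups together contain all the padding weights, hence at least $d_t$ entries, so nothing in the third group is masked. By induction, the importance rule produces the prescribed masks on the non-padding weights, however ties are broken.

It remains to check the assumptions, decreasing $\delta$ and then $\nu$ if necessary. The total loss is $\beta$-smooth, and its initial gap is at most $\vartheta$. Up to arbitrarily small terms, the squared norms of the true and stochastic client-side gradients are at most $(3G/4)^2+(G/2)^2<G^2$. The weight bound follows from (12).

Finally, in each round a client removes at most one nonzero entry of the main component, and it does so only when $t>T/2$. By (12) and $n\ge16/\rho_f$, the square of this entry is at most $\frac12\rho_f\|\mathbf u_{k,t}\|^2$, while $\rho_t\ge\frac78\rho_f$. The removed padding has squared norm at most $d\nu^2$, which we make smaller than $\frac14\rho_1\|\mathbf u_{k,t}\|^2$. Hence (2) holds in every round. ∎

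## References

[1] J. Zhang, W. Ni, and D. Wang, "Federated split learning with model pruning and gradient quantization in wireless networks," arXiv:2412.06414, 2024.

[2] C. Thapa, M. A. P. Chamikara, S. Camtepe, and L. Sun, "SplitFed: When federated learning meets split learning," in *Proc. AAAI*, 2022.

[3] Z. Lin, G. Qu, W. Wei, X. Chen, and K. K. Leung, "AdaptSFL: Adaptive split federated learning in resource-constrained edge networks," arXiv:2403.13101, 2024.

[4] P. Han, C. Huang, G. Tian, M. Tang, and X. Liu, "Convergence analysis of split federated learning on heterogeneous data," arXiv:2402.15166, 2024.

[5] T. Lin, S. U. Stich, L. Barba, D. Dmitriev, and M. Jaggi, "Dynamic model pruning with feedback," arXiv:2006.07253, 2020.

[6] H. Zhou, T. Lan, G. Venkataramani, and W. Ding, "Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction," arXiv:2310.08670, 2023.

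[7] G. Hu, Y. Teng, P. Wu, and S. Ma, "CA-HFP: Curvature-aware heterogeneous federated pruning with model reconstruction," arXiv:2603.12591, 2026.

[8] Y. Jiang *et al.*, "Model pruning enables efficient federated learning on edge devices," arXiv:1909.12326, 2019.

[9] Y. Oh, J. Lee, C. G. Brinton, and Y.-S. Jeon, "Communication-efficient split learning via adaptive feature-wise compression," arXiv:2307.10805, 2023.

[10] B. Kim, Y. Huh, and W. Choi, "Importance-aware feature sparsification for wireless split learning," arXiv:2609.39194, 2026.

[11] I. Roth and L. Lampe, "GQ-FSL: Green quantized federated split learning framework for wireless edge networks," arXiv:2607.29659, 2026.

[12] M. Zhu and S. Gupta, "To prune, or not to prune: Exploring the efficacy of pruning for model compression," arXiv:1710.01878, 2017.

[13] P. Molchanov, A. Mallya, S. Tyree, I. Frosio, and J. Kautz, "Importance estimation for neural network pruning," arXiv:1906.10771, 2019.

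[14] E. Landau, "Einige Ungleichungen für zweimal differentiierbare Funktionen," *Proc. London Math. Soc.*, vol. 13, pp. 43–49, 1914.

[15] I. Halperin, "The product of projection operators," *Acta Sci. Math. (Szeged)*, vol. 23, pp. 96–99, 1962.

[16] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.

[17] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: A novel approach," *Math. Program.*, vol. 145, pp. 451–482, 2014.
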